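# Successive isotonization can require 2^d − 1 steps for dependent predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette and Scheder (2006) monotonize an estimate of a regression function of $d$ variables by one rearrangement per coordinate. The norm preservation and error reduction known for this method refer to Lebesgue measure. We ask how many one-dimensional steps are needed for exact monotonicity if these properties are required under the distribution of the predictor. For a smooth positive design density, $d$ weighted rearrangements suffice for all initial estimates if and only if the density is log-submodular. For normal predictors with positive partial correlations, however small, some estimates need at least $2^d-1$ steps. This holds for every data-dependent choice of steps which increase neither the $L^2$- nor the supremum distance to any function that is increasing in the coordinate being treated. Weighted rearrangements attain the bound if, in addition, no multiple correlation exceeds $1/2$. For every nonsingular normal design a fixed finite sequence of weighted rearrangements monotonizes all estimates, and for two predictors with correlation $\rho$ its minimal length is $\lceil\pi/\arccos\rho\rceil$.

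AMS Subject Classification: 62G08, 62H05, 60E15

Keywords and Phrases: multivariate nonparametric regression, order restricted inference, monotone rearrangement, dependent predictors, Gaussian symmetrization

## 1 Introduction

Consider the regression model

$$Z=m(X)+\varepsilon, \tag{1.1}$$

where the predictor $X=(X_1,\dots,X_d)$ has distribution $P$ and $m$ is known to be increasing in each argument. An unconstrained estimate of $m$ usually lacks this property. For $d=1$ it can be replaced by its increasing rearrangement, whose statistical behaviour has been studied in detail [see Dette et al. (2006), Anevski and Fougères (2019) or Dette et al. (2026)]. For $d\ge2$ one can project onto the cone of monotone functions [see Westling et al. (2020)], or one can reduce the problem to a sequence of one-dimensional problems.

The second approach is due to Dette and Scheder (2006). They rearrange the estimate in one coordinate after the other, and their Lemma 2.3 shows that a later step does not undo an earlier one. Their Theorem 2.4 shows that the unsmoothed version of the procedure preserves all $L^q$-norms. Chernozhukov et al. (2009) proved for every $d$ that one sweep through the coordinates gives a monotone function and never increases the $L^q$-error. These norms are taken with respect to Lebesgue measure. However, the prediction error in model (1.1) is an integral with respect to $P$, and so are the moments of the fitted values. For independent predictors a transformation of the margins removes the difference. It does not do so for dependent predictors, such as weight and height in the body fat example of Dette and Scheder (2006).

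In this paper we determine how far successive isotonization can be carried over to this situation. A single step is easily adapted, by weighting it with the conditional distribution of the coordinate being treated. The difficulty lies in the number of steps. For equicorrelated normal predictors with correlation $\rho$, for example, the minimal number of weighted rearrangements which monotonizes every estimate is

$$d\quad\text{if } \rho\le0,\qquad\qquad 2^d-1\quad\text{if } 0<\rho\le\tfrac14 . \tag{1.2}$$

The lower bound $2^d-1$ holds for all error reducing steps in the sense of Definition 2.1, including weighted isotonic regression. It remains valid if $P$ is known and the steps are chosen after looking at the estimate.

The one-sweep property is a continuous form of the non-messing-up theorem for rectangular arrays [see Gale and Karp (1972), and Tenner (2007) for other partial orders]. For normal designs our rearrangements act on level sets as the Gaussian symmetrizations of Ehrhard (1983), from whom we take the idea of following a cone of directions through successive symmetrizations. On linear functions they reduce to the reflection method of Motzkin and Schoenberg (1954), and $\lceil\pi/\theta\rceil$ is the classical maximal number of billiard reflections in a wedge of angle $\theta$. We are not aware of earlier results on the number of steps for general functions under a dependent design.

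Section 2 describes the steps and characterizes the designs for which one sweep suffices. Section 3 contains the lower and upper bounds, and Section 4 gives examples. The proofs are collected in the Appendix.

## 2 Isotonization with respect to the design distribution

Throughout, $d\ge2$, $J$ is an open interval and $D=J^d$. The distribution $P$ has a positive continuous density $p$ on $D$, whose integral along every line parallel to an axis is finite. We write $x=(x_i,x_{-i})$, denote by $\mu_{i,x}$ the conditional distribution of $X_i$ given $X_{-i}=x_{-i}$, and put $F_i(x)=\mu_{i,x}((-\infty,x_i])$. Estimates and target functions are bounded and Borel measurable, and $\|\cdot\|_q$ is the norm of $L^q(P)$. "Increasing" is meant in the weak sense. A function is *isotone* if it agrees almost everywhere with a function which is increasing in every argument.

The *weighted rearrangement* of $f$ in the $i$th coordinate is

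$$R_if(x)=\inf\big\{z:\ \mu_{i,x}(\{t: f(t,x_{-i})\le z\})\ge F_i(x)\big\}. \tag{2.1}$$

For the uniform design this is the step defined by (2.13) and (2.14) in Dette and Scheder (2006). An equivalent description is

$$R_if(x)>z\iff \mu_{i,x}(B_x)>\mu_{i,x}((x_i,\infty)),\qquad B_x=\{t\in J: f(t,x_{-i})>z\}. \tag{2.2}$$

Up to null sets, $R_if$ is the only function which is increasing in $x_i$ and has the same conditional distribution as $f$ given $X_{-i}$. In particular, $R_i$ preserves all $L^q(P)$-norms, it respects equality almost everywhere, and $R_iR_i=R_i$. If $f$ is increasing in $x_i$, then $R_if=f$ almost everywhere, and everywhere if $f$ is also continuous in $x_i$.

Our main lower bound applies to a larger class of steps.

**Definition 2.1.** *The function $g$ is obtained from $f$ by an admissible step in the $i$th coordinate if $g$ is increasing in $x_i$ and*

$$\|g-m\|_2\le\|f-m\|_2,\qquad \|g-m\|_\infty\le\|f-m\|_\infty \tag{2.3}$$

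*for every function $m$ which is increasing in $x_i$.*

Thus an admissible step imposes monotonicity in one coordinate, and it does no harm whenever this single constraint is correct. The ordinary increasing rearrangement on $(0,1)$ does not increase the $L^q$-distance to an increasing function, $1\le q\le\infty$ [see Chernozhukov et al. (2009), Proposition 1]. The substitution $u=F_i(x)$ on each line therefore shows that $R_i$ is admissible. Weighted least squares isotonic regression on each line is admissible too, and so are convex combinations of the two methods.

**Lemma 2.2.** *Let $g$ be obtained from $f$ by an admissible step in the $i$th coordinate.*

*(i) $E[g(X)\mid X_{-i}]=E[f(X)\mid X_{-i}]$ almost surely.*

*(ii) If $m$ is increasing in $x_i$ and $f\le m$ a.e., then $g\le m$ a.e. The same holds with $\ge$ in place of $\le$.*

For a non-uniform design the unweighted rearrangement in general violates (i), and so it is not admissible.

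A *schedule* is a finite sequence $w=(i_1,\dots,i_N)$ of coordinates, and $R_w=R_{i_N}\cdots R_{i_1}$. We study two quantities, which may be infinite.

- $N(P)$ is the minimal length of a schedule $w$ such that $R_wf$ is isotone for every $f$.
- $N_*(P)$ is the smallest $N$ such that every $f$ can be turned into an isotone function by at most $N$ admissible steps. Here the coordinates and the steps may depend on $f$.

Clearly $N_*(P)\le N(P)$. Both numbers are invariant under increasing diffeomorphisms of the individual coordinates. The first result says when one sweep is enough.

**Theorem 2.3.** *Let $p$ be twice continuously differentiable. Then $N(P)\ge d$, with equality if and only if*

$$\partial_i\partial_j\log p\le0\quad\text{on } D\text{ for all } i\ne j. \tag{2.4}$$

*If (2.4) holds, the $d$ coordinates can be treated in any order.*

Condition (2.4) is a form of negative dependence, also known as the multivariate reverse rule property [see Karlin and Rinott (1980)].

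## 3 The number of steps under positive dependence

The following condition says that a very large value of one predictor makes each of the others large, as long as the remaining ones are bounded below. For all $i$ and all $a,s\in J$,

$$\lim_{r\uparrow\sup J}\ \sup\Big\{\mu_{i,x}((-\infty,s]):\ \min_{j\ne i}x_j\ge a,\ \max_{j\ne i}x_j>r\Big\}=0. \tag{3.1}$$

It holds for every nonsingular normal distribution whose partial correlations (of two predictors given all others) are positive. In this case $\mu_{i,x}$ is normal with constant variance, and its mean is an affine function of $x_{-i}$ with positive slopes.

**Theorem 3.1.** *Assume (3.1), and let $f\le c$ outside a compact subset of $D$. If an isotone function $g$ is obtained from $f$ by fewer than $2^d-1$ admissible steps, then $g\le c$ a.e.*

*Consequently, $f$ needs at least $2^d-1$ admissible steps if $E[f(X)]>c$, and at least $2^d-1$ weighted rearrangements if $P(f(X)>c)>0$. In particular,*

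$$N_*(P)\ge2^d-1 .$$

The idea of the proof is to count the nonempty sets $U\subset\{1,\dots,d\}$ such that the estimate exceeds $c$ at points where exactly the coordinates in $U$ are very large. Initially there is no such set. For an isotone function which exceeds $c$, all $2^d-1$ sets occur. We show that one step raises the count by at most one.

For the upper bounds we use the schedules

$$w_1=(1),\qquad w_k=(w_{k-1},\,k,\,w_{k-1}), \tag{3.2}$$

which are familiar from the Tower of Hanoi. For example, $w_3=(1,2,1,3,1,2,1)$. The length of $w_d$ is $2^d-1$.

**Theorem 3.2.** *Let $P$ be a nonsingular normal distribution on $\mathbb R^d$.*

*(a) $N(P)<\infty$.*

*(b) Assume that all partial correlations are nonnegative, and that the multiple correlation of each predictor with the others is at most $1/2$. Then $R_{w_d}f$ is increasing in every argument for every $f$.*

*(c) If $d=2$ and the correlation is $\rho$, then $N(P)=\lceil\pi/\arccos\rho\rceil$.*

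Theorems 3.1 and 3.2(b) together give the exact answer for weak positive correlation.

**Corollary 3.3.** *If $P$ is nonsingular normal, all partial correlations are positive and all multiple correlations are at most $1/2$, then*

$$N_*(P)=N(P)=2^d-1.$$

Thus, in the worst case, no data-dependent choice of admissible steps is shorter than the fixed schedule (3.2). By part (c), the constant $1/2$ in Theorem 3.2(b) cannot be increased for $d=2$.

Dette and Scheder (2006) assume a positive, twice continuously differentiable density on the closed cube, and such a density cannot satisfy (3.1). The next theorem treats designs of this kind.

**Theorem 3.4.**

*(a) Let $P$ be nonsingular normal with positive partial correlations, and let $P_L$ be its conditional distribution on $(-L,L)^d$. Then $N_*(P_L)\ge2^d-1$ for all sufficiently large $L$.*

*(b) Let $J=(0,1)$, and let $p$ be positive and twice continuously differentiable on $[0,1]^d$ with $\partial_i\partial_j\log p>0$ on $[0,1]^d$ for all $i\ne j$. If $R_wf$ is isotone for every $f$, then $w$ contains each of the $d!$ permutations of $1,\dots,d$ as a subsequence.*

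*(c) Let $J=(0,1)$ and $|\log p(x)-\log p(y)|\le2^{-d-3}\sum_k|x_k-y_k|$ for all $x,y\in D$. Then $R_{w_d}f$ is increasing in every argument for every $f$.*

**Remark 3.5.** Kleitman and Kwiatkowski (1976) proved that a sequence containing all permutations of $d$ letters has length at least $d^2-O(d^{7/4+\epsilon})$ for every $\epsilon>0$. Hence $N(P)\ge d^2-o(d^2)$ for every design in part (b). For $d=2$ and $d=3$ the shortest such sequences have lengths 3 and 7. Therefore $N(P)=2^d-1$ in these dimensions if the assumptions of both (b) and (c) hold. For $d\ge4$ we do not know the exact value for these nearly uniform designs.

**Remark 3.6.** The lower bounds concern exact monotonicity, and they do not show that the violation left by a shorter schedule is large. They also do not apply to methods which treat all coordinates at once, such as the weighted multivariate isotonic projection. The upper bounds refer to the unsmoothed steps (2.1) with known $P$.

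## 4 Examples

**Example 4.1.** Let $X$ be normal with all correlations equal to $\rho\in(-\frac1{d-1},1)$. The partial correlations and the squared multiple correlations are

$$\frac{\rho}{1+(d-2)\rho}\qquad\text{and}\qquad\frac{(d-1)\rho^2}{1+(d-2)\rho},$$

respectively. The second quantity is at most $\rho$ if $\rho>0$. Hence Theorem 2.3 and Corollary 3.3 give (1.2). Ten independent predictors require 10 rearrangements, and ten predictors with correlation $0.01$ require 1023. For $d=2$ and $\rho=0.5,\ 0.7,\ 0.9,\ 0.99$, Theorem 3.2(c) gives $3,\ 4,\ 7,\ 23$ steps.

**Example 4.2.** Let $X$ follow a Clayton copula with parameter $\vartheta>0$. Then

$$\mu_{i,x}((0,s])=\Big(\frac{T}{T+s^{-\vartheta}-1}\Big)^{d-1+1/\vartheta},\qquad T=\sum_{j\ne i}x_j^{-\vartheta}-d+2 .$$

This tends to 1 as $\min_{j\ne i}x_j\to0$, so the distribution of $\mathbf 1-X$ satisfies (3.1). The substitution $f(x)\mapsto-f(\mathbf 1-x)$ carries admissible steps for one design to admissible steps for the other. Hence $N_*(P)\ge2^d-1$ for every $\vartheta>0$.

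**Example 4.3.** Accurate estimates can also need $2^d-1$ steps. Let $J=(0,1)$ and assume (3.1), which holds for a normal copula with positive partial correlations. Let $m$ be continuous and increasing on $[0,1]^d$, let $\eta>0$, and put $c=\max m-\eta$. Choose a continuous function $b\not\equiv0$ with $0\le b\le\eta$ and compact support in $D\cap\{m>c\}$. Then $f=\min(m,c)+b$ satisfies $\|f-m\|_\infty\le\eta$.

Suppose that an isotone $g$ is obtained from $f$ by fewer than $2^d-1$ admissible steps. Lemma 2.2(ii) gives $g\le\min(m,c)+\eta I\{m>c\}$, and Theorem 3.1 gives $g\le c$. Thus $g\le\min(m,c)$ a.e., which contradicts $E[g(X)]=E[f(X)]$.

For weighted rearrangements the lower bound is even generic under these designs. It applies to every continuous function whose maximum over $[0,1]^d$ is not attained on the boundary, and these functions form an open dense subset of $C([0,1]^d)$.

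## 5 Appendix: Proofs

We write $e_1,\dots,e_d$ for the unit vectors, put $O=[0,\infty)^d$, and define

$$C(f)=\{v\in O:\ f(x+tv)\ge f(x)\text{ whenever } t\ge0\text{ and } x,\,x+tv\in D\}.$$

This is a convex cone, and $e_i\in C(R_if)$. The function $f$ is increasing in every argument if and only if $e_1,\dots,e_d\in C(f)$.

### 5.1 Proof of Lemma 2.2.

Taking $m=\lambda h(x_{-i})$ in (2.3) gives $\|g\|_2^2-\|f\|_2^2\le2\lambda E[(g-f)h]$ for all $\lambda\in\mathbb R$. Hence $E[(g-f)h]=0$ for all bounded $h$, which is (i).

If $f\le m$ and $\lambda=\|f-m\|_\infty$, then $\|f-(m-\lambda)\|_\infty\le\lambda$. By (2.3) we have $g-m+\lambda\le\lambda$ a.e. The reverse inequality is treated in the same way. $\square$

### 5.2 Proof of Theorem 2.3.

A schedule which omits $j$ leaves every function of $x_j$ alone unchanged. This gives $N(P)\ge d$. Next we show that, for $i\ne j$,

$$\partial_i\partial_j\log p\le0\ \text{ on } D\quad\text{and}\quad e_j\in C(f)\quad\Longrightarrow\quad e_j\in C(R_if). \tag{5.1}$$

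Let $x'=x+te_j\in D$ with $t>0$, and put $\mu=\mu_{i,x}$, $\mu'=\mu_{i,x'}$ and $H=(x_i,\infty)$. The likelihood ratio $\ell=d\mu'/d\mu$ is decreasing, and the sets in (2.2) satisfy $B_x\subset B_{x'}$. If $R_if(x)>z$, then

$$\mu'(B_{x'})-\mu'(H)\ge\int(I_{B_x}-I_H)\,\ell\,d\mu\ge\ell(x_i)\big(\mu(B_x)-\mu(H)\big)>0 .$$

Hence $R_if(x')>z$. This proves (5.1), and with it the sufficiency of (2.4).

Now assume that (2.4) fails. After relabelling, it is enough to show that the schedule $(1,\dots,d)$ fails. Let $j$ be the largest index such that $\partial_i\partial_j\log p>0$ somewhere for some $i\ne j$. Choose an open box $V$ and $a<c$ such that this inequality holds for $x_{-j}\in V$ and $x_j\in[a,c]$. Shrinking $V$, we can choose $b\in(a,c)$ with $\int_a^bp\,dx_j<\int_b^cp\,dx_j$ on $V$. Put

$$f(x)=I\{a<x_j<b\ \text{ or }\ x_j>c\}.$$

The steps before $j$ do not change $f$. By (5.1) and the choice of $j$, the function $R_jf$ is increasing in $x_k$ for all $k>j$. So the later steps change it only on a null set.

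For $x_{-j}\in V$ we have $R_jf(x)=I\{x_j>h(x_{-j})\}$, where the continuous function $h$ takes values in $(b,c)$ and is defined by

$$\int_h^cp\,dx_j=\int_a^bp\,dx_j .$$

Increasing $x_i$ within $V$ multiplies $p$ by a factor which is strictly increasing in $x_j\in[a,c]$. For fixed $h$ the left side then becomes larger than the right side, so $h$ is strictly increasing in $x_i$. Hence there are points $x$ and $x+te_i$, $t>0$, such that $R_jf=1$ near the first and $R_jf=0$ near the second. Thus $R_jf$ is not isotone. $\square$

### 5.3 Proof of Theorem 3.1.

We prove a finite version, which will also give Theorem 3.4(a). Let $M=2^{2^d}$ and $\delta>0$. Let $a<s_0<\dots<s_M$ be points of $J$ such that, for all $i$ and $1\le l\le M$,

$$\mu_{i,x}((-\infty,s_{l-1}])\le\delta\qquad\text{whenever }\ \min_{j\ne i}x_j\ge a,\ \ \max_{j\ne i}x_j>s_l . \tag{5.2}$$

**Lemma 5.1.** *Assume (5.2). Let $|f_0|\le1$, with $f_0\le0$ outside $[a,s_0]^d$, and let $f_1,\dots,f_N$ be obtained by successive admissible steps. If $N<2^d-1$ and $f_N$ is isotone, then $f_N\le4\delta N$ a.e. on $\{\max_kx_k\le s_0\}$.*

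*Proof.* By Lemma 2.2(ii),

$$-1\le f_t\le I\{\min\nolimits_kx_k\ge a\}\quad\text{a.e., for all } t. \tag{5.3}$$

Put $c_t=4\delta t$ and $A_t=\{f_t>c_t\}$. For $U\subset\{1,\dots,d\}$ define

$$Q(U,l,l')=\{x\in D:\ x_k\le s_l\text{ for } k\notin U,\ \ x_k>s_{l'}\text{ for } k\in U\}.$$

We say that two sets *meet* if their intersection has positive measure. Let $\mathcal F_t$ be the family of all nonempty $U$ such that $A_t$ meets $Q(U,l,l+2^t)$ for some $l\in\{0,\dots,M-2^t\}$. The family $\mathcal F_0$ is empty.

Suppose that the step from $f_t$ to $f_{t+1}$ treats coordinate $i$. Let $U$ be nonempty with $i\notin U$, and put $U'=U\cup\{i\}$. We claim that

$$U'\in\mathcal F_{t+1}\quad\Longrightarrow\quad U\in\mathcal F_t\ \text{ or }\ U'\in\mathcal F_t, \tag{5.4}$$

$$U\in\mathcal F_{t+1}\quad\Longrightarrow\quad U\in\mathcal F_t\ \text{ and }\ U'\in\mathcal F_t. \tag{5.5}$$

In either case $c_{t+1}<1$ by (5.3). Let $l$ be an index which witnesses the membership in $\mathcal F_{t+1}$, put $h=2^t$, and let

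$$Y=\{x_{-i}:\ x_k\le s_l\text{ for } k\notin U',\ \ x_k>s_{l+2h}\text{ for } k\in U\}.$$

In the case of (5.4), $A_{t+1}$ meets the cylinder $\{x_{-i}\in Y\}$. So does $A_t$. Otherwise Lemma 2.2(ii), applied to the function equal to $c_t$ on the cylinder and to 1 elsewhere, would give $f_{t+1}\le c_t$ a.e. on the cylinder. Splitting at $x_i=s_{l+h}$, we see that the cylinder is contained in

$$Q(U,l+h,l+2h)\cup Q(U',l,l+h).$$

This proves (5.4).

In the case of (5.5), $A_{t+1}$ meets $Q=\{x_{-i}\in Y,\ x_i\le s_l\}$. The function equal to $c_t$ on $Q$ and to 1 elsewhere is increasing in $x_i$, so the same argument shows that $A_t$ meets $Q$. Since $Q\subset Q(U,l,l+h)$, we get $U\in\mathcal F_t$.

Moreover, $f_{t+1}$ is increasing in $x_i$. Hence there is a set $Y'\subset Y$ of positive measure such that $f_{t+1}(x)>c_{t+1}$ whenever $x_{-i}\in Y'$ and $x_i>s_l$. By (5.3) we may assume that all coordinates of the points of $Y'$ are at least $a$. As $U$ is nonempty, (5.2) gives $\mu_{i,x}((-\infty,s_{l+h}])\le\delta$ on $Y'$. Therefore

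$$E[f_{t+1}\mid X_{-i}]\ge c_{t+1}-2\delta=c_t+2\delta\quad\text{a.e. on } Y'.$$

If $A_t$ did not meet $Q(U',l,l+h)$, we would have $E[f_t\mid X_{-i}]\le c_t+\delta$ a.e. on $Y'$, contrary to Lemma 2.2(i). This proves (5.5).

The pairs $\{U,U'\}$, which are those used in the compression of set systems, partition the nonempty sets other than $\{i\}$. By (5.4) and (5.5), no pair has more members in $\mathcal F_{t+1}$ than in $\mathcal F_t$. It follows that

$$|\mathcal F_{t+1}|\le|\mathcal F_t|+1,\qquad\text{and so}\qquad|\mathcal F_N|\le N<2^d-1 .$$

If the assertion were false, the increasing version of $f_N$ would exceed $c_N$ at a point $x^0$ with $\max_kx^0_k<s_0$, and hence on $\{x\ge x^0\}$. This set meets $Q(U,0,2^N)$ for every $U$. We would obtain $|\mathcal F_N|=2^d-1$, a contradiction. $\square$

To prove Theorem 3.1, we may assume $c=0$ and $|f|\le1$ after an increasing affine transformation of all function values. Choose $a<s_0$ with $f\le0$ outside $[a,s_0]^d$. For every $\delta>0$, condition (3.1) allows us to choose $s_1,\dots,s_M$ recursively so that (5.2) holds. Applying Lemma 5.1 and letting first $\delta\to0$ and then $s_0\uparrow\sup J$, we obtain $g\le0$ a.e.

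The remaining statements follow because admissible steps preserve the mean of $f(X)$, and weighted rearrangements preserve its distribution. For the bound on $N_*(P)$, take $c=0$ and any continuous $f\ge0$, $f\not\equiv0$, with compact support. $\square$

### 5.4 Proof of Theorem 3.2.

After centring and rescaling the coordinates, the inverse covariance matrix $\Omega$ has diagonal entries 1 and off-diagonal entries $-\rho_{ij}$, where the $\rho_{ij}$ are the partial correlations. Put

$$\langle u,v\rangle=u^T\Omega v,\qquad\|v\|^2=\langle v,v\rangle,\qquad\sigma_iv=v-2\langle v,e_i\rangle e_i .$$

The reflection $\sigma_i$ is an isometry and changes only the $i$th coordinate. Let $\pi_iv$ be the larger of the two vectors $v$ and $\sigma_iv$, so that $\langle\pi_iv,e_i\rangle=|\langle v,e_i\rangle|$. Given $X_{-i}$, the variable $\langle X,e_i\rangle$ has the standard normal distribution $\gamma$.

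**Lemma 5.2.** *(i) If $v\in C(f)$, then $\pi_iv\in C(R_if)$. (ii) If $v$ and $\pi_iv$ belong to $C(f)$, then $v\in C(R_if)$.*

*Proof.* For a Borel set $B\subset\mathbb R$ put $G(B)=\Phi^{-1}(\gamma(B))\in[-\infty,\infty]$, where $\Phi$ is the distribution function of $\gamma$. We use two classical inequalities,

$$G(B+b)\ge G(B)-|b|\quad(b\in\mathbb R),\qquad G(B+(-b,b))\ge G(B)+b\quad(b>0). \tag{5.6}$$

The first is the Neyman-Pearson lemma for a normal shift. The second is the Gaussian isoperimetric inequality on the line [see Borell (1975)].

Fix $z$ and let $S_x=\{\langle y,e_i\rangle:\ y_{-i}=x_{-i},\ f(y)>z\}$. Then (2.2) becomes

$$R_if(x)>z\iff G(S_x)+\langle x,e_i\rangle>0 . \tag{5.7}$$

Let $v\in C(f)$ and $b=\langle v,e_i\rangle$. Then $S_{x+\pi_iv}=S_{x+v}\supset S_x+b$. When $x$ is replaced by $x+\pi_iv$, the first term in (5.7) falls by at most $|b|$, and the second rises by $|b|$. The same applies to all positive multiples of $v$, which proves (i).

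For (ii) we may assume $b<0$. By convexity, $C(f)$ contains the segment from $v$ to $\pi_iv$, and so $S_{x+v}\supset S_x+(-|b|,|b|)$. When $x$ is replaced by $x+v$, the first term in (5.7) rises by at least $|b|$, and the second falls by $|b|$. $\square$

**Proof of (a).** Call $v\in O\setminus\{0\}$ *secure* if there are a neighbourhood $V$ of $v$ in $O$ and a schedule $w$ such that

$$V\subset C(R_{w'}R_wf)\quad\text{for all } f\text{ and all, possibly empty, schedules } w'.$$

Positive multiples of secure vectors are secure. By concatenation, one schedule serves for any finite number of secure vectors. It therefore suffices to show that all nonzero vectors of $O$, and in particular $e_1,\dots,e_d$, are secure.

For nonempty $U$ let $O_U$ be the set of vectors in $O$ with support exactly $U$. We use downward induction on $|U|$, and so we assume that all vectors whose support strictly contains $U$ are secure. Call $v\in O_U$ *attainable* if there are a neighbourhood of $v$ in $O_U$ and a schedule $w$ such that $C(R_wf)$ contains this neighbourhood for all $f$. Call $\sigma_iv$ a *successor* of $v$ if $\langle v,e_i\rangle<0$.

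*Step 1: an attainable vector $v$ whose successors are all secure is secure.* First apply a schedule which secures the successors and the vectors $v+e_k$, $k\notin U$. Then apply a schedule which attains $v$. For small $u$ supported on $U$ and small $t_k\ge0$, the resulting cone contains

$$v+u+\sum_{k\notin U}t_ke_k=\sum_{k\notin U}t_k(v+e_k)+\Big[\Big(1-\sum_{k\notin U}t_k\Big)v+u\Big].$$

So it contains $V=\{y\in O:\|y-v\|<r\}$ for small $r>0$. If $r$ is small enough, then for every $y\in V$ and every $i$ one of the following holds.

- $\langle v,e_i\rangle>0$ and $\pi_iy=y$.
- $\langle v,e_i\rangle=0$ and $\pi_iy\in V$, because $\sigma_i$ is an isometry fixing $v$ and $\pi_iy\ge y$.
- $\langle v,e_i\rangle<0$ and $\pi_iy=\sigma_iy$ lies in the secured neighbourhood of $\sigma_iv$.

By Lemma 5.2(ii), $V$ stays in the cone under all further steps.

*Step 2: every attainable vector is secure.* Let $v$ be attainable. A successor $\sigma_iv$ with $i\notin U$ has larger support and is secure. A successor with $i\in U$ is attainable by Lemma 5.2(i), because $\sigma_i$ maps small neighbourhoods of $v$ in $O_U$ onto neighbourhoods of $\sigma_iv$ in $O_U$. If $v$ were not secure, Step 1 would therefore yield an infinite sequence $v=v^0,v^1,\dots$ of attainable, insecure vectors, each a successor of the previous one.

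This is excluded by the argument of Motzkin and Schoenberg (1954). The sequence increases coordinatewise and has constant norm, so it converges to some $v^*$. Every reflection which is used infinitely often fixes $v^*$. Hence $\|v^n-v^*\|$ is eventually constant, and thus zero. This contradicts $v^{n+1}\ne v^n$.

*Step 3: all vectors of $O_U$ are secure.* Apply each $R_i$, $i\in U$, once. Each step adds $e_i$ to the cone and, by Lemma 5.2(i), replaces the vectors obtained earlier by their images under $\pi_i$. This gives $|U|$ nonnegative vectors which are supported on $U$, do not depend on $f$, and form a triangular matrix with unit diagonal. Their sum is attainable, and hence secure.

If $v\in O_U$ is secure, $i\in U$ and $t\ge0$, then one further step $R_i$ shows that $v+te_i$ is attainable, and hence secure. Every vector of $O_U$ is obtained from a small positive multiple of $v$ by $|U|$ such additions. This completes the induction. $\square$

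**Proof of (b).** We show by induction that $e_1,\dots,e_k\in C(R_{w_k}f)$ for all $f$. This is clear for $k=1$. For $k\ge2$ let $g=R_kR_{w_{k-1}}f$. By the induction hypothesis and Lemma 5.2(i), $C(g)$ contains $e_k$ and $\pi_ke_j=e_j+2\rho_{jk}e_k$ for $j<k$. With $r=(\rho_{1k},\dots,\rho_{k-1,k})^T$ it follows that

$$(u,1,0,\dots,0)\in C(g)\qquad\text{for all } u\in[0,\infty)^{k-1}\text{ with } 2r^Tu\le1. \tag{5.8}$$

Let $\Omega'$ be the leading $(k-1)\times(k-1)$ block of $\Omega$, and put $\kappa=r^T(\Omega')^{-1}r$. Block inversion and the assumption on the multiple correlations give

$$1-\kappa=\frac{\operatorname{Var}(X_k\mid X_{-k})}{\operatorname{Var}(X_k\mid X_{k+1},\dots,X_d)}\ge\frac{\operatorname{Var}(X_k\mid X_{-k})}{\operatorname{Var}(X_k)}\ge\frac34 .$$

Now consider the set

$$S=\{v=(u,1,0,\dots,0):\ u\in[0,\infty)^{k-1},\ \|v\|\le1\},$$

which contains $e_k$. For $v\in S$ we have $u^T\Omega'u\le2r^Tu$, so the Cauchy-Schwarz inequality gives

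$$(r^Tu)^2\le\kappa\,u^T\Omega'u\le2\kappa\,r^Tu .$$

Thus $2r^Tu\le4\kappa\le1$, and $S\subset C(g)$ by (5.8).

For $j<k$ we have $\pi_jS\subset S$. By Lemma 5.2(ii), the set $S$ remains in the cone during the second application of $w_{k-1}$. By the induction hypothesis, this application also puts $e_1,\dots,e_{k-1}$ into the cone. $\square$

**Proof of (c).** For $\rho\le0$ the assertion follows from Theorem 2.3. Let $\rho>0$ and $\theta=\arccos\rho\in(0,\pi/2)$. We measure angles with respect to $\langle\cdot,\cdot\rangle$, with $e_1$ at angle $0$ and $e_2$ at angle $\pi-\theta$. Then $\sigma_1$ maps the angle $\varphi$ to $\pi-\varphi$, and $\sigma_2$ maps it to $\pi-2\theta-\varphi$.

For the upper bound, suppose that $C(f)$ contains the sector $[0,\alpha]$ adjacent to $e_1$. Let $v$ have angle $\varphi=\min(\alpha,\pi-2\theta)$, so that the angle of $\sigma_2v$ is nonnegative. If this angle is at least $\varphi$, then $\sigma_2v=\pi_2v$. Otherwise $\sigma_2v$ and $\pi_2\sigma_2v=v$ both lie in $C(f)$. In either case Lemma 5.2 gives $\sigma_2v\in C(R_2f)$. Hence $C(R_2f)$ contains a sector adjacent to $e_2$ with opening $\min(\alpha+\theta,\pi-\theta)$.

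The same holds with the coordinates interchanged. After $k$ alternating steps the opening is therefore at least $\min((k-1)\theta,\pi-\theta)$, and the cone equals $O$ as soon as $k\theta\ge\pi$.

For the lower bound, note that a shortest schedule alternates, because $R_iR_i=R_i$. By symmetry we may assume that it starts with 1. For $u\neq0$ put $f_u(x)=I\{\langle u,x\rangle>0\}$. The symmetry of $\gamma$ gives $R_if_u=f_{\pi_iu}$. The function $f_u$ is isotone if and only if $\langle u,e_1\rangle\ge0$ and $\langle u,e_2\rangle\ge0$, that is, if and only if $u$ lies in the sector $[\pi/2-\theta,\pi/2]$.

Let $k\theta<\pi$, and let $u$ have angle $\pi/2+\beta$ with $k\theta<\beta<\pi$. The first step moves $u$ to the angle $(\pi/2-\theta)-(\beta-\theta)$. In the same way, every step moves the vector to the other side of the sector and reduces its excess angle by $\theta$. After $k$ steps the excess is $\beta-k\theta\in(0,\pi)$, so the resulting function is not isotone. $\square$

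### 5.5 Proof of Theorem 3.4.

**Proof of (a).** Fix a continuous $f_0\not\equiv0$ with $0\le f_0\le1$ and support in $[-1,1]^d$, and put $a=-1$. Choose $s_0>1$ and $\delta>0$ such that

$$E[f_0(X)]>2^{d+2}\delta+P(\max\nolimits_kX_k>s_0). \tag{5.9}$$

Then choose $s_1,\dots,s_M$ such that $P$ satisfies (5.2) with $\delta/2$ in place of $\delta$.

Let $\nu_{i,l}$ be the infimum of the mean of $\mu_{i,x}$ over the region in (5.2). It is finite, and the normal law with this mean and the variance of $\mu_{i,x}$ gives mass at most $\delta/2$ to $(-\infty,s_{l-1}]$. After truncation to $(-L,L)$, this mass is at most $\delta$ for large $L>s_M$. Truncated normal laws with fixed scale have monotone likelihood ratios, so they are stochastically increasing in the location parameter. Hence $P_L$ satisfies (5.2) for large $L$. It also satisfies (5.9) for large $L$.

If an isotone $f_N$ were obtained from $f_0$ by $N<2^d-1$ steps admissible for $P_L$, Lemmas 2.2 and 5.1 would give

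$$\int f_0\,dP_L=\int f_N\,dP_L\le4\delta N+P_L(\max\nolimits_kX_k>s_0),$$

contrary to (5.9) for $P_L$. $\square$

**Proof of (b).** After relabelling, it suffices to consider the permutation $(1,\dots,d)$. Define $\tau_k(x)$ by $F_k(\tau_k(x),x_{-k})=1-F_k(x)$, and let $T_kx=(\tau_k(x),x_{-k})$. The map $T_k$ reverses each line in direction $k$ and preserves the conditional distribution on it. The first derivatives of $\tau_k$ are bounded, and $\partial_k\tau_k<0$.

For $j\ne k$ put $\lambda(t)=\partial_j\log p(t,x_{-k})$. Then

$$-\partial_jF_k(x)=\iint_{t<x_k<t'}\big(\lambda(t')-\lambda(t)\big)\,d\mu_{k,x}(t)\,d\mu_{k,x}(t')\ge c'x_k(1-x_k)$$

for some $c'>0$, because $\lambda'$ and the conditional density are bounded away from zero. Differentiating the equation for $\tau_k$ gives

$$(\partial_kF_k)(T_kx)\,\partial_j\tau_k(x)=-(\partial_jF_k)(x)-(\partial_jF_k)(T_kx).$$

Hence, for some $c>0$,

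$$\partial_j\tau_k\ge c\,\tau_k(1-\tau_k)\qquad(j\ne k). \tag{5.10}$$

Let $\psi_k(x)=\prod_{l<k}x_l(1-x_l)$. For small $\eta>0$ define

$$g_{d+1}=\sum_{k=1}^d\eta^kx_k\psi_k,\qquad g_k=g_{k+1}\circ T_k\quad(k=d,\dots,1).$$

We claim that, uniformly on $D$ as $\eta\to0$,

$$\partial_jg_k=\eta^j\psi_j\,(1+O(\eta))\quad(j<k),\qquad\quad\partial_jg_k=O(\eta^k\psi_k)\quad(j\ge k). \tag{5.11}$$

For $k=d+1$ this follows from $|\partial_j\psi_l|\le\psi_j$ for $l>j$. The step from $k+1$ to $k$ follows from the chain rule

$$\partial_jg_k=I\{j\ne k\}\,(\partial_jg_{k+1})\circ T_k+\big((\partial_kg_{k+1})\circ T_k\big)\,\partial_j\tau_k, \tag{5.12}$$

because $\psi_j\circ T_k=\psi_j\ge\psi_k$ for $j\le k$, and $\psi_{k+1}\circ T_k=\psi_k\tau_k(1-\tau_k)$.

Let $\eta$ be small and $k\le d$. Then $\partial_jg_k>0$ for $j<k$ by (5.11), and $\partial_kg_k<0$ by (5.12). For $j>k$ the first term in (5.12) is $O(\eta^{k+1}\psi_k\tau_k(1-\tau_k))$. By (5.10) the second term is at least $\frac c2\eta^k\psi_k\tau_k(1-\tau_k)$, and so $\partial_jg_k>0$.

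Thus $g_k$ is strictly decreasing in $x_k$ and increasing in all other arguments. Consequently $R_jg_k=g_k$ for $j\ne k$. Also $R_kg_k=g_{k+1}$, because $g_{k+1}$ is continuous, increasing in $x_k$, and has the same conditional distribution as $g_k$. None of $g_1,\dots,g_d$ is isotone. Therefore $R_wg_1$ is isotone only if $w$ contains $(1,\dots,d)$ as a subsequence. $\square$

**Proof of (c).** Put $\delta=2^{-d}$ and $|v|=\sum_kv_k$. For $v\in O\setminus\{0\}$ with $v_i=0$, let $v'=v+\delta|v|e_i$. We first prove the following substitute for Lemma 5.2:

$$v\in C(f)\ \Longrightarrow\ v'\in C(R_if),\qquad\qquad v,v'\in C(f)\ \Longrightarrow\ v\in C(R_if). \tag{5.13}$$

By homogeneity, it suffices to compare the value at $x$ with the value at $x+v'$ or at $x+v$, when these points lie in $D$. Put $h=\delta|v|$, $\mu=\mu_{i,x}$ and $\mu'=\mu_{i,x+v}$. The Lipschitz condition gives $|\log(d\mu'/d\mu)|\le h/4$, so $|\mu'(B)-\mu(B)|\le h/4$ for all Borel sets $B$. It also shows that the density of $\mu'$ is at least $1/2$.

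Suppose that $R_if(x)>z$, and write $B=B_x$ and $B'=B_{x+v}\supset B$. By (2.2),

$$\mu'(B)>\mu'((x_i,1))-h/2 . \tag{5.14}$$

If $x+v'\in D$, the right side is at least $\mu'((x_i+h,1))$. This proves the first implication.

If also $v'\in C(f)$, then $B'\supset(B+[0,h])\cap(0,1)$ by convexity. Note that $\inf B<x_i$. If $B'\supset(\inf B,1)$, we get $\mu'(B')>\mu'((x_i,1))$ at once. Otherwise choose $y\in(\inf B,1)\setminus B'$ and put $b=\sup(B\cap(0,y))$. Then $b\le y-h$ and $(b,b+h)\subset B'\setminus B$. Hence $\mu'(B')\ge\mu'(B)+h/2>\mu'((x_i,1))$ by (5.14). This proves the second implication.

We now show by induction that $e_1,\dots,e_k\in C(R_{w_k}f)$ for all $f$, the case $k=1$ being clear. For $c\ge0$ let

$$\Delta(c)=\{e_k+u:\ u\in O,\ \ u_j=0\text{ for } j\ge k,\ \ |u|\le c\}.$$

By the induction hypothesis and (5.13), the cone $C(R_kR_{w_{k-1}}f)$ contains $e_k$ and $e_j+\delta e_k$ for $j<k$. It therefore contains $\Delta(1)$.

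Suppose that $\Delta(c)\subset C(g)$ with $2\delta\le c\le1$, and let $i<k$. If $v\in\Delta(c-2\delta)$ and $v_i=0$, then $v'\in\Delta(c)$, and so $v\in C(R_ig)$ by (5.13). Adding nonnegative multiples of $e_i$, we obtain $\Delta(c-2\delta)\subset C(R_ig)$.

The schedule $w_{k-1}$ has fewer than $2^{d-1}=1/(2\delta)$ steps. Hence $e_k$ is still in the cone after its second application, which also restores $e_1,\dots,e_{k-1}$. $\square$
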